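# CycleMend: Exact Stable Matching Repair in Polylogarithmic Parallel Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An update by one participant can set off a rejection chain of quadratic length, and stable matching is conjectured to have no polylogarithmic-depth algorithm. We show that *repair* has one. For a market with $n$ participants and $m$ acceptable pairs, CycleMend retains $O(n+m)$ words. After any arrival, departure, or replacement of a preference list, it restores the exact requester-optimal matching in $O(\log^2 n)$ depth with polynomial work. The guarantee is deterministic, worst-case, and valid for arbitrary strict preferences. It extends to the lattice of all stable matchings, to stable roommates, and to a complete outcome certificate for confidence boxes. Two lower bounds delimit the result. If only the old matching and its proposal trace are retained, one repair is CC-hard. Under the online matrix-vector conjecture, sequential repair needs $n^{2-o(1)}$ amortized time whatever is retained. For markets ranked by a common pair score, we give an $O(n\log n)$ amortized sequential algorithm, which is optimal up to the logarithm.

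## 1 Introduction

Matching markets change after they clear. Participants enter and leave, and new evaluations reorder their lists. Requester-proposing deferred acceptance (DA) can recompute the requester-optimal stable matching (Gale and Shapley, 1962), but doing so discards all earlier work. We study how much a platform gains by keeping that work.

**Repair inside a learning loop.** Sun et al. (2026) retain valid observations across announced updates and query an outcome oracle whenever new feedback becomes usable. They show that one requester's update can change every partner, and they report that monitoring raises oracle cost substantially. Their reuse is statistical, and they make no claim about dynamic matching computation. We address that computational half of repair.

**Why the content of the retained state matters.** Suppose every requester holds its first choice and one more requester arrives. Each subsequent proposal is determined by the previous rejection. This single chain can evaluate an arbitrary comparator circuit, so knowing the old outcome does not help. A useful record must describe chains that have not happened yet. It must also be repairable itself, although one update may rewrite most of it.

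The question is therefore: *can a platform keep a stable matching exactly up to date without ever following a rejection chain step by step?*

First, we show that it can. CycleMend encodes the market as an Eulerian digraph with ordered out-edges and retains a decomposition into closed trails. Any arrival or departure reduces to exchanging the heads of two edges. That exchange detaches one closed trail from an Euler tour. Reinserting the trail is a depth-first search in an *acyclic* graph, which can be done in parallel.

Second, we identify what cannot be improved under standard conjectures. Retaining the matching and its proposal trace is insufficient. In dense markets, no retained state makes the total work polynomially smaller than that of rerunning DA.

Third, we remove the quadratic work barrier on *scored* markets, which include all markets with a common provider priority. There, a lazy version of DA takes $O(n\log n)$ amortized time per change, even with $\Theta(n^2)$ acceptable pairs.

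## 2 Related work

Stable matching is complete for CC, the class of problems reducible to comparator circuit evaluation (Mayr and Subramanian, 1992; Subramanian, 1994). CC is conjectured not to lie in NC, the class with polylogarithmic depth and polynomial work (Cook et al., 2014). The best published worst-case depth known to us is $\widetilde O(\sqrt m)$, due to Feder et al. (2000). We know of no better published bound for repair in general markets. Much smaller round counts are possible when blocking pairs are tolerated (Chang and Chatterjee, 2026).

Work on changing markets studies vacancy chains (Blum et al., 1997), blocking pairs under drifting preferences (Kanade et al., 2016), proximity to the old matching (Bredereck et al., 2020), and decentralized recovery (Chen et al., 2026). Our objective is parallel update time for the exact outcome, as in the dynamic complexity of reachability (Datta et al., 2018).

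Several ingredients are classical:

- The comparator encoding, and the use of 2-SAT for roommates, come from Subramanian (1994) and Feder (1992).
- Representing stable matchings as closed sets is due to Irving and Leather (1986). Our sequential lower bound adapts their realization of partial orders by markets.
- Decomposing stacks into cycles appears in Cartier and Foata (1969), Viennot (1986), and Wilson (1996).
- Ordered search in acyclic graphs is in NC (de la Torre and Kruskal, 1995).
- Our certificate test follows the partial-preference reasoning of Rastegari et al. (2014) and Bampis et al. (2024).

The new element is the parallel update of the cycle decomposition.

For scored markets we borrow the watched-literal device of Moskewicz et al. (2001). Behnezhad et al. (2019) maintain greedy matchings for *random* scores under edge updates. Our scores are adversarial, and whole lists may change.

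## 3 Problem formulation

A market has $n$ participants, divided into requesters and providers, and $m$ mutually acceptable pairs. Each participant strictly ranks its acceptable partners and prefers each of them to being unmatched. A matching is *stable* if no acceptable pair prefer each other to their assignments. Put $s=n+m+2$, taken in the larger of the markets before and after an update.

**Assumption 1 (Announced changes).** A *change* is the arrival or departure of one participant. An arrival specifies the participant's list and its position in each neighbor's list. The relative order of all other entries is preserved. Changes may be chosen adaptively.

Replacing a list takes two changes. More generally, two markets that agree after deleting $k$ participants differ by at most $2k$ changes, however many pairs are affected.

**Assumption 2 (Persistent memory).** Memory persists between changes. Parallel algorithms run on a deterministic concurrent-read, exclusive-write PRAM. They start from the empty market or after $O(s)$ sequential preprocessing.

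**Performance measures.** *Depth* is parallel time and *work* is the total number of operations. Call a computation *fast* if it has depth $O(\log^2 s)$ and work $\widetilde O(s^3)$. Sorting, pointer jumping, tree traversal, and transitive closure on $O(s)$ nodes are fast. So are $O(s)$ simultaneous instances of pointer jumping.

## 4 Cycle records and stable outcomes

A *stack system* is a directed multigraph, with loops allowed, in which every vertex has equal in- and out-degree. The out-edges of each vertex are ordered from top to bottom in its *stack*. Write $\operatorname{pred}(e)$ for the edge directly above $e$, if there is one. A *greedy walk* always leaves its current vertex along the top unused edge.

A *record* is a list of closed trails that uses every edge once and, read in order, uses each stack from top to bottom. Running maximal greedy walks from all vertices in turn produces a record in linear time. A record is *simple* if each trail is a simple cycle, with loops and two-cycles included.

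**The system of a market.** Take a root $r$ and one vertex for each acceptable pair. Each participant has a *line*: a simple cycle that leaves $r$, visits that participant's pairs from best to worst, and returns to $r$. Its first edge is its *root edge*. The stacks are ordered as follows:

- At a pair vertex, the provider's out-edge is above the requester's.
- At $r$, all requester edges are above all provider edges.

The system has $2m+n$ edges. A *state* is an edge set that contains a top segment of every stack and has equal in- and out-degree at every vertex.

**Lemma 1 (Stable matchings as states).** Stable matchings correspond bijectively to states that contain every requester root edge and no provider root edge. Requester $i$ is matched to $j$ exactly when the state contains the edge of $i$'s line entering $(i,j)$ but not the edge of that line leaving it.

The *dependency graph* of a simple record has one node per cycle. It has an arc $Z\to Z'$ whenever $\operatorname{pred}(e)\in Z'$ for some $e\in Z$.

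**Lemma 2 (States as closed sets).** The states are exactly the unions of sets of cycles that are closed under following dependency arcs.

A simple record therefore represents every stable matching. Appendix A proves both lemmas.

## 5 Repair by head exchange

**One local operation.** To *exchange the heads* of $e:u\to x$ and $f:v\to y$ is to replace them by $e':u\to y$ and $f':v\to x$, keeping their stack positions. The result is again a stack system.

**Lemma 3 (Exchange).** Given a record of a stack system of size $O(s)$, a simple record of the system after one head exchange can be computed fast.

This is the central step, and it is proved in Appendix B. We first merge the record into one tour $A\,e\,B\,f\,C$. After the exchange, $A\,e'\,C$ is a trail and $B\,f'$ is a closed trail. The new greedy walk follows the first while collecting pieces of the second. Each detour it makes enters an earlier cycle of the old ordering, so the dependencies among detours are acyclic.

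> **Algorithm 1: CycleMend**
>
> **Input:** a record of the current market and one change.
>
> *If a requester arrives:*
> 1. Create its pair vertices by subdividing its neighbors' lines at the announced positions.
> 2. Add its line, with the root edge at the bottom of $r$'s stack. Append the line to the record.
> 3. Put a loop at the top of $r$'s stack and prepend it to the record. Exchange its head with that of the new root edge. Delete the loop this creates.
>
> *If a requester departs:*
> 1. Put a loop at the bottom of $r$'s stack and append it to the record. Exchange its head with that of the requester's root edge. Delete the loop this creates.
> 2. Delete the requester's line, which is now a cycle of the record. Undo its subdivisions.
>
> *For a provider,* interchange top with bottom and append with prepend.
>
> **Output:** the matching given by the dependency closure of the cycles that contain requester root edges.

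**Theorem 1 (Parallel repair, T-Repair).** Under Assumptions 1 and 2, CycleMend retains $O(s)$ words and processes every change in worst-case depth $O(\log^2 s)$ and work $\widetilde O(s^3)$. Within these bounds it returns the requester-optimal matching, the provider-optimal matching, and a dependency graph representing all stable matchings.

The bound does not depend on the number of reassigned participants or the length of the history. For complete balanced markets, it replaces the $\widetilde O(n)$ depth of recomputation by Feder et al. (2000) with $O(\log^2 n)$.

**Corollary 1 (Constraints and roommates).** Within the same bounds per change or query, one can:

1. find a stable matching that includes given pairs and avoids other given pairs, or report that none exists;
2. maintain a stable matching of a nonbipartite market, or report that none exists.

**Monitoring outcome certificates.** Consider the model of Sun et al. (2026). The feasible graph and provider priorities are fixed. Requester utilities lie in a box $\mathcal B=\prod_e[\ell_e,u_e]$. The outside option has utility zero, and ties follow a fixed order in which it comes first. Here $m$ counts feasible pairs.

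**Corollary 2 (Complete certificate).** After any revision of the intervals incident to one participant, one can decide fast whether $\mathrm{DA}(\nu)$ is the same for all $\nu\in\mathcal B$, and return that matching if so.

This oracle accepts every box that any sound oracle can accept.

**Lower bounds for general markets.** The record holds more than the history of a DA run, and some such extra information is needed.

**Theorem 2 (The old outcome is insufficient, T-Retain).** Computing a stable matching after one arrival is CC-hard under NC reductions, even when the old matching gives every requester its first choice. Hence repair from the market, the old matching, and its proposal trace is not in NC unless $\mathrm{CC}\subseteq\mathrm{NC}$.

In the *online matrix-vector* (OMv) problem, an algorithm receives an $h\times h$ Boolean matrix and then $h$ vectors. It must output each Boolean product before seeing the next vector. The OMv conjecture states that no algorithm with error probability at most $1/3$ does this in time $O(h^{3-\varepsilon})$, for any fixed $\varepsilon>0$ (Henzinger et al., 2015).

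**Theorem 3 (Quadratic work, T-Work).** Under the OMv conjecture, no randomized sequential algorithm starting from the empty market outputs the requester-optimal matching after each change in amortized time $O(n^{2-\varepsilon})$, for any fixed $\varepsilon>0$. This holds even if only one requester changes after the market is built.

Retention thus makes repair shallow, but it cannot make general repair polynomially cheaper than DA. Appendix C proves both theorems.

### 5.1 A structured class with near-linear sequential repair

A market is *scored* if its pairs have distinct scores in a totally ordered set and every participant prefers lower scores. A pair's score is chosen arbitrarily when the pair appears, and it stays fixed until an endpoint departs. Comparing two scores takes constant time. The unique stable matching is obtained by taking pairs greedily in score order.

A common provider priority is a special case: order pairs by requester priority and then by decreasing requester utility. This includes the priority-star markets of Sun et al. (2026).

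**Theorem 4 (Scored markets, T-Score).** Starting from the empty market, the stable matching of a scored market with at most $n$ participants can be maintained deterministically in $O(n\log n)$ amortized sequential time per change. Every algorithm that stores the matching explicitly needs $\Omega(n)$ amortized time.

The algorithm files each unmatched pair with one endpoint that has a better partner. Refiling is paid for by reversals in the order of participants' matched scores, and one change causes only $O(n)$ reversals. Appendix D gives the proof.

## 6 Limitations

T-Repair bounds depth. Its work exceeds that of DA, and we report no experiments. A batch of $k$ changes takes depth $O(k\log^2 s)$. Polylogarithmic dependence on $k$ would imply $\mathrm{CC}\subseteq\mathrm{NC}$, since any market is one batch away from the empty market, but we do not determine the best dependence. T-Work replaces a whole list and leaves open the sequential cost of changing one pair in a dense market. None of our results bounds the number of noisy evaluations needed to learn preferences.

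## 7 Conclusion

A linear-size cycle record allows exact stable matching repair in polylogarithmic depth for arbitrary strict preferences. Under standard conjectures, the old outcome alone does not allow this, and quadratic work remains necessary. On scored markets, the work also falls to nearly linear in the number of participants.

## A Proofs for cycle records

### A.1 Proof of Lemma 1

Give an edge value one if it belongs to the state and zero otherwise. At a pair vertex, let $p$ and $q$ be the incoming values on the requester and provider lines. Degree balance and the stack order say exactly that

$$
\text{requester output}=p\wedge q,\qquad \text{provider output}=p\vee q. \tag{1}
$$

Requester lines start at one and never increase. Provider lines start at zero and never decrease. Both lines change value precisely at vertices with $(p,q)=(1,0)$. Each line changes at most once, so these vertices form a matching $M$, and $M$ determines all values.

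At a pair $(i,j)\notin M$, we have $p=1$ exactly when $i$ prefers $j$ to its assignment. Likewise, $q=0$ exactly when $j$ prefers $i$ to its assignment. A blocking pair would have $(p,q)=(1,0)$ and so belong to $M$. Hence $M$ is stable.

Conversely, let $M$ be stable. Select each requester's line up to its matched pair, or the whole line if the requester is unmatched. Select each provider's line after its matched pair, or nothing if the provider is unmatched. Rule (1) holds at matched pairs. At other pairs both values are unchanged and stability gives $p\le q$, so (1) holds there too. The selected root edges form a top segment. Degree balance at $r$ follows from balance at all other vertices. ∎

### A.2 Proof of Lemma 2

Every union of cycles is balanced. It contains a top segment of each stack exactly when it is closed under dependency arcs. It remains to show that every state $S$ is a union of cycles of the record.

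The first cycle $Z$ consists of top edges. Suppose $S$ contains an edge of $Z$. By balance, $S$ contains some edge leaving its head. It therefore contains the top edge there, which is the next edge of $Z$. Thus $S$ contains all of $Z$ or none of it.

In either case, $S\setminus Z$ is a state of the system with $Z$ deleted. Induction on the number of cycles finishes the proof. ∎

## B Proofs for repair by head exchange

All graphs in this appendix have $O(s)$ vertices, and all stack systems have $O(s)$ edges.

### B.1 Two standard subroutines

**Lemma 4 (Loop erasure).** A closed trail can be rearranged fast into a list of simple cycles, preserving the order of the edges leaving each vertex. In particular, any record can be made simple fast.

*Proof.* Let the trail be $e_1,\dots,e_h$, starting at $v_0$. Maintain a simple path from $v_0$. At step $t$, append $e_t$. If this closes a cycle, remove that cycle from the path and output it. The path is empty at the end.

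An edge leaving $v$ is appended only when $v$ is the end of the path. At that time no edge leaving $v$ is on the path, so all earlier edges leaving $v$ have been output. The order at $v$ is therefore preserved.

The same observation shows that each edge on the path is the latest edge used out of its tail. The path after step $t$ can thus be found directly. Start at $v_0$ and follow the latest out-edge among $e_1,\dots,e_t$, stopping as soon as the current vertex is the head of $e_t$.

Pointer jumping computes these paths for all $t$ at once. Edge $e_i$ is output at the first $t\ge i$ for which it is absent from the path. Sort the edges by output time and then by index. ∎

**Lemma 5 (Ordered acyclic search).** In a rooted acyclic digraph with ordered child lists, the finishing order of depth-first search can be computed fast.

*Proof.* Fix a node $u$ reachable from the root. We claim that the search-tree path to $u$ always moves to the first child from which $u$ is reachable.

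Suppose the search enters a node $w\ne u$ that reaches $u$, while $u$ is unvisited. Let $c$ be the first child of $w$ that reaches $u$. Searching earlier children does not visit $u$. When $c$ is examined, it is not on the recursion stack, by acyclicity. Nor is it finished, since in an acyclic graph all descendants of a finished node have been visited. Hence the search enters $c$ from $w$, and the claim follows by induction.

Transitive closure and pointer jumping give these paths for all $u$. They determine the ordered search tree, whose postorder is the finishing order. ∎

### B.2 Absorbing cycles into a trail

**Lemma 6 (Absorption).** Suppose all edges of a stack system are listed in an order that respects every stack. Suppose the list is divided into consecutive blocks, each either a simple cycle or a single *spine* edge, and that the spine edges in list order form a nonempty trail $P$. Then the greedy walk from the start of $P$ traverses the last edge of $P$, and the walk through that edge can be computed fast.

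*Proof.* Build a graph $H$ whose nodes are the edges of the system and an additional root.

- The root's children are the spine edges, in order.
- If $\operatorname{pred}(e)$ lies in a cycle block $Z$, the children of $e$ are the edges of $Z$ in cyclic order, beginning with $\operatorname{pred}(e)$.
- Otherwise, $e$ has no children.

A block contains at most one edge leaving any vertex. Thus $\operatorname{pred}(e)$ lies in a block strictly earlier than that of $e$, and $H$ is acyclic.

Run depth-first search on $H$, and let a walker traverse each edge when the search finishes it. We show that this is the greedy walk. Lemma 5 then gives the complexity bound.

A cycle block is first entered as the child list of some edge. The search below one of those children visits only earlier blocks, so it cannot visit another child in that list. All edges of the cycle are therefore entered and finished in turn. Consequently, whenever an edge is entered, every partly processed cycle has an edge on the recursion stack.

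Now suppose $e$ is entered while the walker is at its tail. The blocks on the recursion stack strictly decrease from the current spine edge to $e$. If $\operatorname{pred}(e)$ exists, its block precedes all of them and so is not partly processed. There are three cases.

1. It is a spine edge. It precedes the current spine edge and has already been traversed.
2. It lies in a finished cycle. It has been traversed, and all children of $e$ are skipped.
3. It lies in an untouched cycle $Z$. The first child, $\operatorname{pred}(e)$, leaves the walker's current vertex. By induction on block position, each child call moves the walker from that child's tail to its head. The walker thus goes around $Z$, with detours, and returns to the tail of $e$.

In each case, the walker is at the tail of $e$ when $e$ finishes, and $\operatorname{pred}(e)$ has been used. If $e$ has no predecessor, it finishes immediately.

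Since $P$ is a trail, each spine edge is entered with the walker at its tail. Every edge is traversed at most once, and only after all edges above it. Every move therefore takes the top unused edge. The last edge finished is the last spine edge. ∎

### B.3 Proof of Lemma 3

Let the vertices be $v_1,\dots,v_t$. Add a vertex $o$ with stack $o\to v_1,\dots,o\to v_t$. Add an edge $v_a\to o$ at the bottom of each $v_a$'s stack.

Consider the greedy walk from $o$. After taking $o\to v_a$, it follows original edges. The unused original edges are balanced at that moment, so the walk can run out of them only at $v_a$. It then returns along $v_a\to o$. Hence the walk uses every edge and ends with $v_t\to o$. Call it the *tour*. Deleting the edges incident to $o$ from the tour leaves a record. These statements hold both before and after the exchange.

To compute the old tour, make the given record simple and append the spine

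$$o\to v_1\to o\to v_2\to\cdots\to v_t\to o.$$

This list respects all stacks, so Lemma 6 applies.

Name the exchanged edges so that $e:u\to x$ precedes $f:v\to y$ in the tour, and write the tour as $A\,e\,B\,f\,C$. After the exchange, consider the list

$$A\,e'\;(B\,f')\;C.$$

It respects all stacks because no tail or stack position has changed. The segment $B\,f'$ is a closed trail at $x$, even if $B$ is empty. The remaining edges $A\,e'\,C$ form a trail, since $e'$ ends at $y$ and $C$ begins there. That trail starts at $o$ and ends with $v_t\to o$.

Apply Lemma 4 to $B\,f'$, and then apply Lemma 6 with spine $A\,e'\,C$. The output is the whole new tour. Delete the edges incident to $o$ and apply Lemma 4 once more. ∎

### B.4 Proof of T-Repair

Each of the following operations preserves a record:

- subdividing an edge;
- deleting a loop;
- appending a new simple cycle of bottom edges;
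- prepending a new simple cycle of top edges.

Exchanging the heads of a root edge and a loop at $r$ interchanges their stack positions.

When a requester arrives, all edges of its line are initially bottom edges. Step 2 therefore gives a record. Step 3 moves its root edge to the top, which produces the system of the new market.

When a requester departs, Step 1 makes its line $Z$ a simple cycle of bottom edges. We check that $Z$ is a cycle of the resulting simple record. Let $Y$ be the last cycle of that record to meet a vertex of $Z$. At any common vertex, $Y$ uses the bottom edge, because no later cycle visits that vertex. This edge belongs to $Z$ and leads to another common vertex. Hence $Y=Z$.

Delete $Z$. Its pair vertices now have in- and out-degree one and can be suppressed. If a cycle of the record starts at one of them, first rotate that cycle, which affects no stack order.

The provider case is symmetric. It uses top edges and the first cycle that meets $Z$.

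Each change thus takes one application of Lemma 3 and a constant number of parallel array edits. Only the market and the record are retained.

Finally, compute the transitive closure of the dependency graph and apply Lemmas 1 and 2. Since a stable matching exists, the cycles reachable from those containing requester root edges form the smallest state allowed by Lemma 1. This state selects the shortest possible prefix of every requester line, so it is requester-optimal. The cycles that reach no cycle containing a provider root edge form the largest allowed state. It selects the longest suffix of every provider line, so it is provider-optimal. ∎

### B.5 Proof of Corollary 1

Use one Boolean variable per cycle. Dependency arcs are implications, and the root conditions are unit clauses. By Lemma 1, a required pair adds two unit clauses and a forbidden pair adds one implication.

The resulting 2-SAT instance can be solved fast by the rule of Aspvall et al. (1979). It is satisfiable exactly when no literal shares a strong component of the implication graph with its negation. In that case, make true the literal of each complementary pair whose component is later in a topological order. Transitive closure gives the components. Sorting them by decreasing number of reachable nodes gives a topological order.

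For a nonbipartite market, create a requester copy and a provider copy of each participant, both with that participant's list. One change becomes two. Stable matchings of the original market are exactly the symmetric stable matchings of this double, since blocking pairs correspond.

Number the edges of each line $0,\dots,d$, where $d$ is the list length. Let $\rho$ be the rank of a copy's partner, with $\rho=d+1$ if it is unmatched. The state selects edges $0,\dots,\rho-1$ of a requester copy and edges $\rho,\dots,d$ of a provider copy. Symmetry therefore says that, for each participant and each index, exactly one of its two edges with that index is selected. These conditions are again 2-SAT clauses. ∎

### B.6 Proof of Corollary 2

Maintain $M=\mathrm{DA}(\ell)$ by T-Repair. Revising the intervals incident to one participant amounts to its departure and arrival.

Say that $i$ *possibly wants* an option $j\ne M(i)$ if it prefers $j$ to $M(i)$ for some $\nu\in\mathcal B$. Say that it *surely wants* $j$ if this holds for all $\nu\in\mathcal B$. Each condition is one comparison of interval endpoints, using the tie order.

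The matching $M$ is stable throughout $\mathcal B$ exactly when no requester possibly wants the outside option, an unmatched provider, or a provider that ranks it above its partner. If this test fails, the outcome is not constant on $\mathcal B$. Assume it passes.

We use the following criterion of Erdil and Ergin (2008). A stable matching fails to be requester-optimal exactly when it has an *improvement cycle*. This is a cyclic sequence of distinct matched providers $j_1,\dots,j_t$ in which the partner of $j_{a+1}$ has the highest priority at $j_a$ among all requesters that prefer $j_a$ to their assignments.

Build a digraph $D$ on the matched providers. For a matched requester $i$, include $j\to M(i)$ if $i$ possibly wants $j$ and no requester of higher priority at $j$ surely wants $j$. Any improvement cycle for any $\nu\in\mathcal B$ is a cycle of $D$. So if $D$ is acyclic, the outcome is always $M$.

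Otherwise, take a shortest cycle $j_1,\dots,j_t$ in $D$, and let $i_a$ be the partner of $j_{a+1}$. Define $\nu$ as follows.

- Each $i_a$ has the lower endpoint on its assignment and upper endpoints elsewhere. It then wants exactly what it possibly wants.
- Every other requester has the upper endpoint on its assignment and lower endpoints elsewhere. It then wants exactly what it surely wants.

Requester $i_a$ wants $j_a$ under $\nu$. Suppose a requester $i$ of higher priority at $j_a$ also does. By the definition of $D$, $i$ does not surely want $j_a$, so $i=i_b$ for some $b\ne a$. Then $j_a\to j_{b+1}$ is an arc of $D$ and yields a shorter cycle, a contradiction.

The chosen cycle is therefore an improvement cycle under $\nu$, and $\mathrm{DA}(\nu)\ne M$. One transitive closure tests whether $D$ is acyclic. ∎

## C Proofs of the lower bounds

### C.1 Proof of T-Retain

A comparator maps two bits to their AND and their OR, and each output is used at most once. Take a comparator circuit with a designated output and $t\ge1$ inputs equal to one. The case $t=0$ is trivial.

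**A network with one free source.** Feed all circuit outputs into an odd-even transposition sorting network that places ones first. Keep the zero inputs fixed. Connect the first of the $t$ other inputs to a source $z$. For $2\le a\le t$, connect the $a$th such input to sorted output $a-1$.

If $z=0$, the all-zero assignment satisfies every gate. If $z=1$, let $c$ be the number of circuit inputs equal to one in a satisfying assignment. Comparators preserve the number of ones, so

$$c=1+\min\{c,t-1\}.$$

This forces $c=t$. Every satisfying assignment then evaluates the original circuit on its intended input.

**Realizing the network as a market.** A *link* from $x$ to a participant $y$ on the other side is a pair that is last on $x$'s list and first on $y$'s list. By (1), it copies the value on $x$'s line to $y$'s line, because $1\wedge q=q$ and $p\vee0=p$.

For each gate, create one requester and one provider. Each lists an incoming link, then their common pair, and then an outgoing link if that output is used. By (1), the common pair computes the gate. Represent each zero source, including $z$, by a provider with only an outgoing link. Represent each wire by a chain of links through two or three fresh participants, as parity requires.

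By Lemma 1, stable matchings correspond to satisfying assignments. Every requester's first pair is an incoming link. In the all-zero assignment this pair has $(p,q)=(1,0)$, so every requester gets its first choice and DA makes no rejection.

Now add one requester that accepts only the provider representing $z$ and is ranked first there. This sets $z=1$. Any stable matching of the new market determines all line values, including the designated output. The construction and the decoding are in NC. ∎

### C.2 Proof of T-Work

Let $A$ be an $h\times h$ Boolean matrix, with disjoint index sets $L$ for columns and $R$ for rows. For each $v\in L\cup R$, create requesters $a_v,a'_v$ and providers $b_v,b'_v$. Their lists, from best to worst, are

$$
\begin{aligned}
a_v&:\ b_v,\ \ [\,b_w:w\in R,\ A_{wv}=1\,],\ \ b'_v,
& a'_v&:\ b'_v,\ b_v,\\
b_v&:\ a'_v,\ \ [\text{all other neighbors}],\ \ a_v,
& b'_v&:\ a_v,\ a'_v.
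\end{aligned}
$$

Bracketed entries are ordered arbitrarily. The bracket in $a_v$'s list is empty when $v\in R$. For a query vector $x$, add a requester $z$ that lists the providers $b_v$ with $v\in L$ and $x_v=1$.

Run DA with $z$ proposing last. Before it proposes, every other requester holds its first choice. Call $v$ *switched* when its matched pairs are $a_vb'_v$ and $a'_vb_v$.

Suppose an outside requester proposes to $b_w$, where $w\in R$. If $w$ is switched, the proposal is rejected. Otherwise it displaces $a_w$, which displaces $a'_w$ at $b'_w$, which in turn displaces the proposer at $b_w$. Either way, $w$ ends up switched and the proposer continues down its list.

When $z$ proposes to $b_v$, it displaces $a_v$. That requester switches every $w$ with $A_{wv}=1$ and then takes $b'_v$. Next, $a'_v$ displaces $z$, which continues. At termination, $w\in R$ is switched exactly when $(Ax)_w=1$.

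Building the market takes $8h$ changes, and each vector takes two more. Here $n\le 8h+1$. Amortized time $O(n^{2-\varepsilon})$, with $\varepsilon\le1$ without loss of generality, would solve OMv in time $O(h^{3-\varepsilon})$. ∎

## D Scored markets: full proof

### D.1 The algorithm

Write $\sigma(e)$ for the score of a pair $e$. Let $\theta(v)$ be the score of $v$'s matched pair, or $\infty$ if $v$ is unmatched. Each participant has a min-heap. Between changes, every pair $e$ outside the matching is stored in the heap of exactly one endpoint $v$, and that endpoint satisfies $\theta(v)<\sigma(e)$. This invariant implies stability.

On an arrival, put all new pairs in the new participant's heap and make it *active*. On a departure, delete the participant's pairs and make its former partner active, if it had one.

While the active participant $u$ has a nonempty heap, remove its minimum pair $e=\{u,w\}$ and do one of the following.

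- **Transfer.** If $\theta(w)<\sigma(e)$, insert $e$ into $w$'s heap.
- **Match.** Otherwise, match $u$ to $w$. If $w$ was unmatched, stop. If $w$ had a partner $u'$, put $\{w,u'\}$ into $w$'s heap and make $u'$ active.

After a match, the remaining pairs in $u$'s heap have scores above $\theta(u)$, and $\theta(w)$ has decreased. The invariant therefore holds for every heap except the active one. It holds everywhere at termination.

### D.2 Movement of matched scores

The scores removed during one change strictly increase. Indeed, every pair in the heap of a displaced $u'$ has score above $\sigma(\{w,u'\})$, which exceeds $\sigma(e)$.

A participant whose matched score is at most the last removed score cannot later be rematched or displaced during that change. Hence there are at most $n$ match steps.

Let $e_1,e_2,\dots$ be the newly matched pairs, and let $f_a$ be the pair broken by $e_a$. Then

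$$\sigma(e_1)<\sigma(f_1)<\sigma(e_2)<\sigma(f_2)<\cdots.$$

A departure prepends the score of the deleted matched pair. The sequence ends with $\infty$, because the last affected participant either was unmatched or becomes unmatched.

Consider participants present both before and after the change. Each affected participant's value of $\theta$ moves across one interval between consecutive terms of this sequence. Different participants use different intervals.

Order participants by the key $(\theta(v),\mathrm{ID}(v))$. Two participants can reverse their order only if at least one moves and the closed intervals between their old and new values meet. A stationary value lies in at most two of the moving intervals. Two moving intervals meet only if they are consecutive. Thus at most $2n$ pairs of participants reverse their order.

### D.3 Amortized accounting

Let $\Phi\ge0$ count the pairs stored at their endpoint with the larger key. Initially $\Phi=0$. For the analysis, evaluate $\Phi$ throughout a change using the keys at the end of that change.

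Switching to the new keys increases $\Phi$ by at most $2n$. Newly arrived pairs add at most $n$, and newly broken pairs add at most $n$. Deleting or matching a stored pair cannot increase $\Phi$.

Consider a transfer of $e$ from $u$ to $w$. By Section D.2, the value $\theta(w)<\sigma(e)$ is already final. The final value of $\theta(u)$ exceeds $\sigma(e)$. The transfer therefore moves $e$ from the larger key to the smaller key and decreases $\Phi$ by one.

Over $T$ changes there are consequently at most $4nT$ transfers. All other heap operations number $O(nT)$, and each heap operation takes $O(\log n)$ time. This proves the upper bound.

For the lower bound, take a path on $n$ participants with increasing pair scores. Repeatedly remove and restore its first participant. The stable matching alternates between the odd and the even edges, so every change alters $\Omega(n)$ assignments. ∎
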